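\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{center}
ON THE INFORMATION CONTENT OF THE GENERALIZED HILL PROCESS FOR SMALL PARAMETERS
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textit{ABSTRACT}.\\
Consider the generalized Hill process
\[
T_n(\tau)=k^{-\tau}\sum_{j=1}^{k}j^{\tau}\left(\log X_{n-j+1,n}-\log X_{n-j,n}\right)
\]
of an independent sample. For $\tau\le 1/2$, its values estimate a positive extreme value index more slowly than Hill's statistic does. We determine what can be recovered from $m$ values with parameters in $]0,\theta]$, $\theta\le 1/2$, and a common nonrandom $k$. The parameters may be chosen randomly and sequentially, and the values may be combined in any way. In the Pareto model, the largest fraction of the Fisher information of Hill's statistic that can be retained is
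\[
1-\exp\Big(-\frac{(4m-(1-2\theta)\log k)_+^2}{4\log k}\Big)+o(1),
\]
uniformly in $m$. Below the threshold $m=(1-2\theta)(\log k)/4$, we find the exact power of $k$. Linear combinations attain these bounds. We deduce the minimax risk of such estimators over a Hall-type class, up to constants for $\theta=1/2$ and up to a factor $n^{o(1)}$ for $\theta<1/2$.

\section{Introduction}

This paper measures how far the rates of the generalized Hill process with small parameters can be improved. Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent observations $X_i\ge1$. We suppose that their distribution function ($df$) $F$ lies in the Fr\'echet domain $D(G_\gamma)$, $\gamma>0$, which means that $1-F$ varies regularly with index $-1/\gamma$. For $1\le k<n$ and $\tau>0$, put
\begin{equation}\label{T}
T_n(\tau)=k^{-\tau}\sum_{j=1}^k j^{\tau-1}Z_j,\qquad Z_j=j\left(\log X_{n-j+1,n}-\log X_{n-j,n}\right).
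\end{equation}
Under suitable bias conditions, the estimator $T_n(1)$ of Hill \cite{hill} converges to $\gamma$ at the rate $\sqrt k$. Diop and Lo \cite{dioplo} proved asymptotic normality for all $\tau>1/2$. Lo, Deme and Diop \cite{ldd} treated the small parameters. They found a Gaussian limit with normalization $2\sqrt{k/\log k}$ for $\tau=1/2$, and a non Gaussian limit with rate $k^\tau$ for $\tau<1/2$. Functional versions are given in \cite{lodeme}, and the Weibull domain is studied in \cite{fall}.

\medskip

\noindent The conclusion of \cite{ldd} proposes to optimize over a random choice of $\tau$. More generally, one may look at several values of the process, let each parameter depend on the values already seen, and apply any function to the outcome. Two extreme cases are clear. A single fixed value has the slow rates above. On the other hand, $T_n(\cdot)$ is analytic, so its restriction to any interval $]0,\theta]$ determines $T_n(1)$. We ask what happens in between, when $m$ values in $]0,\theta]$ are used.

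\medskip

\noindent In the Pareto model, and for a common nonrandom $k$, the answer is as follows.
\begin{itemize}
\item For $\theta=1/2$, the best efficiency relative to Hill's estimator is equivalent to $1-\exp(-4m^2/\log k)$. So the normalization of \cite{ldd} is optimal for one value, constant included. A fixed number $m$ of values multiplies it by exactly $m$, and the logarithm disappears only when $m$ reaches the order $\sqrt{\log k}$.
\item For $\theta<1/2$, the exponent of the rate $k^\theta$ cannot be improved with $o(\log k)$ values. It then increases along an explicit curve and reaches $1/2$ at $m=(1-2\theta)(\log k)/4$. The efficiency passes from $0$ to $1$ in a window of order $\sqrt{\log k}$ above this point.
\end{itemize}
Over a Hall-type class, the corresponding losses persist for every nonrandom choice of $k$.

\medskip

\noindent Weighted sums of the $Z_j$ have been optimized before, in particular by Cs\"org\H{o}, Deheuvels and Mason \cite{cdm} and by Gomes, Figueiredo and Mendon\c{c}a \cite{gfm}. Those works concern linear estimators and the balance of bias and variance at the rate $\sqrt k$. The lower bounds of Hall and Welsh \cite{hw}, Drees \cite{drees} and Novak \cite{novak} concern estimators which may use the whole sample, so they do not detect the loss due to small parameters. We know of no earlier lower bound for the present problem.

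\medskip

\noindent The proof first reduces all sequential and nonlinear procedures to a problem of approximation by exponential sums. This step adapts the variational method of Ball, Barthe and Naor \cite{bbn} and uses an inequality of Erd\'elyi \cite{erdelyi}. The comparison theorem of Smith \cite{smith} then shows that the best exponents coalesce at $\theta$. What remains is an extremal problem for weighted polynomials. Our threshold is the point where $\log k$ meets their Mhaskar--Rakhmanov--Saff number \cite{ms}.

\medskip

\noindent Section \ref{tools} fixes the notation. The theorems are stated and proved in Section \ref{results} and discussed in Section \ref{remarks}. The lemmas on which they rest are proved in Section \ref{lemmas}, and Section \ref{conclusion} concludes.

\section{Representation Tools}\label{tools}

Throughout, $\theta\in\,]0,1/2]$ is fixed, and
\[
L=\log k,\qquad \beta=1-2\theta,\qquad a=\beta/2 .
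\]
The Euclidean norm is written $\|\cdot\|$. The letter $C$ denotes constants which do not depend on $k$, $m$ or $n$.

\medskip

\noindent Let $G$ be the $df$ of $Y=\log X$. We take $\log X_{n-j+1,n}=G^{-1}(1-U_{j,n})$, where the $U_{j,n}$ are uniform order statistics. By Malmquist's representation, the variables $E_j=j\log(U_{j+1,n}/U_{j,n})$, $j\le k$, are independent standard exponentials, and they are independent of $U_{k+1,n}$. Karamata's representation reads
\begin{equation}\label{kara}
G^{-1}(1-u)=d+\log(1+p(u))-\gamma\log u+\int_u^1 b(t)t^{-1}dt,
\end{equation}
with $p(u),b(u)\to0$ as $u\to0$. For some $\lambda>1$, let $g_{1,n}$ and $g_{2,n}$ be the suprema of $|p|$ and $|b|$ on $]0,\lambda k/n]$. The conditions of \cite{ldd}, written for $\tau=1$, are
\begin{equation}\tag{C}
k^{3/2}g_{1,n}\to0,\qquad k^{1/2}g_{2,n}\to0 .
\end{equation}
The \emph{Pareto model} is the case $p=b=0$, where $Z_j=\gamma E_j$.

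\medskip

\noindent An \emph{$(m,\theta)$-scheme} starts from a random element $W$ which is independent of the sample and whose law does not depend on $F$. For $i=1,\dots,m$, it chooses $\tau_i\in\,]0,\theta]$ as a measurable function of $W,T_n(\tau_1),\dots,T_n(\tau_{i-1})$. Its \emph{record} is
\[
R=(W,T_n(\tau_1),\dots,T_n(\tau_m)).
\]
An \emph{$(m,\theta)$-estimator} is any measurable function of such a record. The same nonrandom $k$ is used in all $m$ values.

In the Pareto model, the score of $(Z_1,\dots,Z_k)$ for $\log\gamma$ is $S=\sum_{j\le k}(E_j-1)$, and the score of $R$ is $\E(S|R)$. Our main object is the largest Fisher information of a record,
\[
I_k(m,\theta)=\sup \E\big[\E(S|R)^2\big],
\]
where the supremum is over all $(m,\theta)$-schemes. It depends neither on $n$ nor, by scaling, on $\gamma$. It is nondecreasing in $m$. It is at most $k$, which is the information of the sufficient statistic $T_n(1)$.

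\medskip

\noindent If a record has information at most $I$ on $\log\gamma$, and $0<\delta<\gamma_0$, the van Trees inequality \cite{gl} gives, for every function $\hat\gamma$ of that record,
\begin{equation}\label{vt}
\sup_{|\gamma-\gamma_0|\le\delta}\E_\gamma(\hat\gamma-\gamma)^2\ge\Big(\frac{I}{(\gamma_0-\delta)^2}+\frac{\pi^2}{\delta^2}\Big)^{-1}.
\end{equation}
No regularity of the scheme is needed here. Truncate $\hat\gamma$ to $[\gamma_0-\delta,\gamma_0+\delta]$ and take the prior $q(\gamma)=\delta^{-1}\cos^2(\pi(\gamma-\gamma_0)/2\delta)$ on this interval. An integration by parts in the full model gives $\int\E_\gamma[(\hat\gamma-\gamma)(S/\gamma+q'/q)]\,q\,d\gamma=1$. Then replace $S$ by $\E_\gamma(S|R)$ and apply the Cauchy--Schwarz inequality.

\medskip

\noindent A vector $h\in\R^k$ is an \emph{admissible weight} if $h_j=\sum_{i\le m}c_ij^{\tau_i-1}$, with nonrandom $c_i\in\R$ and $\tau_i\in\,]0,\theta]$. When $\sum h_j\ne0$, put
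\[
\hat\gamma(h)=\frac{\sum_j h_jZ_j}{\sum_j h_j},\qquad \J(h)=\frac{(\sum_jh_j)^2}{\|h\|^2}.
\]
Then $\hat\gamma(h)$ is a linear combination of $T_n(\tau_1),\dots,T_n(\tau_m)$. In the Pareto model it is unbiased, with variance $\gamma^2/\J(h)$. Since $\sum h_j=\E[\E(S|R)\sum h_j(E_j-1)]$, we have
\begin{equation}\label{cr}
\J(h)\le I_k(m,\theta).
\end{equation}

Finally, let $\mathcal M_m$ be the space of functions $e^{as}P(s)$, where $P$ is a real polynomial of degree less than $m$, and put
\[
A(m,\ell)=\sup_{0\neq f\in\mathcal M_m}\Big(\int_0^\ell e^{-s/2}f(s)\,ds\Big)^2\Big/\int_0^\ell f(s)^2ds\ \le 1 .
\]
The \emph{limit weights} are the vectors
\begin{equation}\label{lw}
h_j=j^{-1/2}f(\log(k/j)),\qquad f\in\mathcal M_m .
\end{equation}
Equivalently, $h_j=j^{\theta-1}P(\log j)$ with $\deg P<m$. Divided differences at $\tau_i=\theta-(i-1)\varepsilon$ show that, for each $k$, they are limits of admissible weights. So \eqref{cr} holds for them. Moreover, a limit weight with nonzero sum can be replaced by an admissible one while changing $\sum h_j$, $\|h\|_1$, $\|h\|$ and $\|h\|_\infty$ by relative errors below $1/k$. We shall make this replacement without further comment.

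\section{The results}\label{results}

Put
\[
\eta_k(m,\theta)=1-\exp\Big(-\frac{(4m-\beta L)_+^2}{4L}\Big).
\]

\begin{theorem}\label{t1}
Let $0<\theta\le1/2$. As $k\to\infty$, uniformly in $m\ge1$,
\[
I_k(m,\theta)/k=\eta_k(m,\theta)+o(1).
\]
For $\theta=1/2$ we have moreover, uniformly in $m\ge1$,
\[
I_k(m,1/2)\sim k\big(1-e^{-4m^2/\log k}\big).
\]
\end{theorem}

To describe the range below the threshold, let $\theta<1/2$ and put, for $\ell,\mu\ge0$,
\[
\Psi(\ell,\mu)=\int_0^\ell\Big(1-\sqrt{\beta(\beta-4\mu/t)_+}\Big)dt .
\]
This function is continuous and homogeneous of degree one, and $2\theta\le\partial_\ell\Psi\le1$. It equals $2\theta\ell$ for $\mu=0$, and it equals $\ell$ exactly when $\mu\ge\beta\ell/4$. For $0<\mu<\beta/4$,
\[
\Psi(1,\mu)=1-\beta v+4\mu\operatorname{artanh}v,\qquad v=\sqrt{1-4\mu/\beta}.
\]

\begin{theorem}\label{t2}
Let $0<\theta<1/2$. For all $k,m\ge1$,
\begin{equation}\label{up}
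I_k(m,\theta)\le C(1+L)^{10}\exp\Psi(L,m).
\end{equation}
If $k\to\infty$ and $m/\log k\to\mu\in[0,\infty[$, then $I_k(m,\theta)=k^{\Psi(1,\mu)+o(1)}$.
\end{theorem}

The bound of Theorem \ref{t1} is attained also outside the Pareto model.

\begin{theorem}\label{t3}
Let $F\in D(G_\gamma)$, $\gamma>0$. Let $k\to\infty$ and $k/n\to0$, and assume (C). Let $m=m(n)\ge1$, and suppose that $\theta=1/2$ or that $\liminf\eta_k(m,\theta)>0$. Then there are admissible weights $h$, depending only on $(k,m,\theta)$, such that
\[
\sqrt{k\,\eta_k(m,\theta)}\;\big(\hat\gamma(h)-\gamma\big)\to\mathcal N(0,\gamma^2)
\]
in distribution.
\end{theorem}

Our last result optimizes over $k$ as well. Fix $\rho,D>0$ and $0<\gamma_1<\gamma_2$. Let $\mathcal H$ be the class of $df$'s which satisfy \eqref{kara} with $\gamma\in[\gamma_1,\gamma_2]$, $p=0$ and $|b(u)|\le Du^\rho$. Put
\[
\mathcal R_n(m,\theta)=\inf_{1\le k<n}\ \inf_{\hat\gamma}\ \sup_{F\in\mathcal H}\E_F(\hat\gamma-\gamma)^2,
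\]
where $\hat\gamma$ runs over the $(m,\theta)$-estimators.

\begin{theorem}\label{t4}
(a) As $n\to\infty$, uniformly in $m\ge1$,
\[
\mathcal R_n(m,1/2)\asymp\Big(n\min\Big(1,\frac{m^2}{\log n}\Big)\Big)^{-2\rho/(2\rho+1)}.
\]
(b) Let $\theta<1/2$ and $m/\log n\to\nu\in[0,\infty[$. Let $\kappa\in\,]0,1[$ be the unique solution of $\Psi(\kappa,\nu)=2\rho(1-\kappa)$. Then
\[
\mathcal R_n(m,\theta)=n^{-2\rho(1-\kappa)+o(1)}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t1}]
By passing to subsequences, it is enough to treat sequences $(k,m)$ along which $2(m-\beta L/4)/\sqrt L\to\sigma\in[-\infty,\infty]$.

Suppose first that $0<\sigma<\infty$. Then $m\le L$ eventually, and Lemma \ref{lred} gives
\[
\sqrt{I_k(m,\theta)/k}\le(1+o(1))\sqrt{A(m,\ell)}+O(L^4k^{-1/2}),\qquad \ell=L-O(\log L).
\]
We also have $2(m-\beta\ell/4)/\sqrt\ell\to\sigma$. So Lemma \ref{lwin}(a) yields $\limsup I_k/k\le1-e^{-\sigma^2}$. The opposite inequality follows from Lemma \ref{lwin}(b) and \eqref{cr}. The cases $\sigma\le0$ and $\sigma=\infty$ follow from this one, since $I_k$ is monotone in $m$ and $0\le I_k\le k$.

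For the second assertion, only the case $m^2/L\to0$ remains. Lemmas \ref{lred} and \ref{lleg}(a) give $I_k\le(1+o(1))4m^2k/L$. Lemma \ref{lleg}(b) gives weights with $\J(h)\sim4m^2k/L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
If $m>L$, then $\Psi(L,m)=L$ and \eqref{up} is trivial. It is also trivial for bounded $k$. In the other cases we use Lemma \ref{lred}, in which $k=Je^\ell$ and $J=\lceil L^8\rceil$. By Lemma \ref{llag}(a),
\[
I_k\le CJe^{\ell}A(m,\ell)+CL^8\le CL^{10}\exp\Psi(L,m).
\]
The second assertion follows from \eqref{up}, Lemma \ref{llag}(b) and \eqref{cr}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Choose an admissible $h$ with $\sum h_j>0$ which minimizes
\[
\big|\J(h)/(k\eta_k)-1\big|+\|h\|_\infty/\|h\|
\]
up to $1/k$. This quantity tends to zero, as we see along the subsequences used for Theorem \ref{t1}. For $0<\sigma<\infty$, use Lemma \ref{lwin}(b), \eqref{cr} and Theorem \ref{t1}. For $\sigma=\infty$, apply the same lemma to smaller values of $m$ and take a diagonal sequence. The only other possibility is $\theta=1/2$ and $m^2/L\to0$, where Lemma \ref{lleg}(b) applies.

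With probability tending to one, $U_{k+1,n}\le\lambda k/n$. On this event, for large $n$, \eqref{kara} gives $|Z_j-\gamma E_j|\le g_{2,n}E_j+4jg_{1,n}$. By the Cauchy--Schwarz inequality,
\[
\sqrt{\J(h)}\,(\hat\gamma(h)-\gamma)=\gamma\sum_{j\le k}\frac{h_j}{\|h\|}(E_j-1)+O_P\big(k^{1/2}g_{2,n}+k^{3/2}g_{1,n}\big).
\]
We conclude by (C) and Lyapunov's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
For $F\in\mathcal H$ we have $|Z_j-\gamma E_j|\le DU_{k+1,n}^\rho E_j$. Since $U_{k+1,n}$ is independent of the $E_j$ and $\E U_{k+1,n}^{2\rho}\le C(k/n)^{2\rho}$, we get
\begin{equation}\label{rup}
\sup_{F\in\mathcal H}\E(\hat\gamma(h)-\gamma)^2\le\frac{C}{\J(h)}+C\Big(\frac kn\Big)^{2\rho}\Big(\frac{\|h\|_1}{\sum h_j}\Big)^2 .
\end{equation}

We next show that, for integers $1\le K=o(n)$ and large $n$,
\begin{equation}\label{rlow}
\mathcal R_n(m,\theta)^{-1}\le C\max_{k'\le2K}I_{k'}(m,\theta)+C(n/K)^{2\rho}.
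\end{equation}
We use piecewise Pareto laws, as is customary in such bounds. Put $u_0=K/n$, $\gamma_0=(\gamma_1+\gamma_2)/2$ and $\delta=Du_0^\rho$. For $|\gamma-\gamma_0|\le\delta$, the formula
\[
G^{-1}(1-u)=\int_u^1\big(\gamma\mathbb I_{(t\le u_0)}+\gamma_0\mathbb I_{(t>u_0)}\big)t^{-1}dt
\]
defines a member of $\mathcal H$ with index $\gamma$.

Let $N$ be the number of $Y_i$ above $y_0=-\gamma_0\log u_0$. It is binomial with mean $K$. Let $W'$ consist of $W$, $N$ and the observations below $y_0$. The law of $W'$ does not depend on $\gamma$. Given $W'$, the variables
\[
Z'_j=Z_j\quad(j<N),\qquad Z'_N=N(Y_{n-N+1,n}-y_0)
\]
are independent exponentials with mean $\gamma$. The score of the whole sample is $\sum_{j\le N}(Z'_j/\gamma-1)$. Whatever $k$ is, $k^\tau T_n(\tau)$ differs from $\sum_{j\le\min(k,N)}j^{\tau-1}Z'_j$ by a function of $(W',\tau)$. So, given $W'$, our scheme is an $(m,\theta)$-scheme on the first $\min(k,N)$ variables $Z'_j$, and its record is independent of the other ones.

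With the convention $I_0=0$, the information of $(W',R)$ is therefore at most
\[
\E I_{\min(k,N)}\le\max_{k'\le2K}I_{k'}+\E\big[N\mathbb I_{(N>2K)}\big]\le\max_{k'\le2K}I_{k'}+2,
\]
where we used $N\mathbb I_{(N>2K)}\le2(N-K)^2/K$. Now \eqref{vt} gives \eqref{rlow}.

For (a), put $r_n=\min(1,m^2/\log n)$ and $K=\lceil(n^{2\rho}/r_n)^{1/(2\rho+1)}\rceil$. Then $\log K\asymp\log n$ and
\[
Kr_n\asymp(n/K)^{2\rho}\asymp(nr_n)^{2\rho/(2\rho+1)}.
\]
By Theorem \ref{t1}, $I_{k'}\le Ck'\min(1,m^2/(1+\log k'))$, and this bound is nondecreasing in $k'$. So \eqref{rlow} gives the lower bound on the risk. For the upper bound, take $k=K$ and apply Lemma \ref{lleg}(b) with $\min(m,\lfloor\varepsilon\sqrt L\rfloor)$ in place of $m$, where $\varepsilon>0$ is small and fixed. This gives $\J(h)\ge Kr_n/C$ and $\|h\|_1\le C\sum h_j$, and \eqref{rup} applies.

For (b), take $K=\lceil n^\kappa\rceil$. The lower bound follows from \eqref{rlow} and \eqref{up}. The upper bound follows from \eqref{rup} and Lemma \ref{llag}(b), with $k=K$ and $\mu=\nu/\kappa$.
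\end{proof}

\section{Remarks and Applications}\label{remarks}

\subsection{The critical parameter}
For fixed $m$, Theorem \ref{t1} gives $I_k(m,1/2)\sim4m^2k/\log k$. By \eqref{vt}, every sequence of $(m,1/2)$-estimators satisfies, in the Pareto model,
\[
\lim_{M\to\infty}\liminf_{k\to\infty}\ \sup_{|\gamma-\gamma_0|\le M\sqrt{L/k}}\ \frac{4m^2k}{\log k}\,\E_\gamma(\hat\gamma-\gamma)^2\ge\gamma_0^2 .
\]
For $m=1$, the estimator of \cite{ldd} based on $T_n(1/2)$ attains this bound. So no random choice of one small parameter improves on it. For $m=2$, the weight of Lemma \ref{lleg} is proportional to $j^{-1/2}(3\log j-\log k)$, and it halves the asymptotic standard deviation. By Theorem \ref{t4}(a), the risk reaches the order $n^{-2\rho/(2\rho+1)}$ of Hall and Welsh if and only if $\liminf m/\sqrt{\log n}>0$.

\subsection{The non Gaussian range}
Let $\theta<1/2$. If $m=o(\log n)$, Theorem \ref{t4}(b) gives the risk $n^{-2\theta\rho/(\theta+\rho)+o(1)}$, which a multiple of $T_n(\theta)$ already achieves. The exponent of Hall and Welsh is reached if and only if
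\[
\nu\ge\frac{(1-2\theta)\rho}{4\rho+2}.
\]
As an illustration of Theorem \ref{t2}, take $\theta=0.3$, the value simulated in \cite{ldd}. The best standard deviation has exponent $-0.3$ with $o(\log k)$ values, about $-0.447$ with $0.05\log k$ values, and $-0.5$ with $0.1\log k$ values.

\subsection{Scope of the bounds}
The theorems concern the process \eqref{T} as a function of $\tau$, and a common $k$ is essential. From $T_n(\tau)$ at the two levels $k$ and $\lfloor k/2\rfloor$, one can remove the upper half of the spacings and recover the rate $\sqrt k$. Also, the admissible weights that we construct may have large coefficients of both signs. For computation, one should use the limit weights \eqref{lw} directly.

\section{Lemmas and Tools}\label{lemmas}

The first lemma bounds the information of sequential linear measurements by means of a weighted least squares fit. Testing the score against the divergence of a vector field is the idea of \cite{bbn}. Here the field is chosen tangent to the boundary of the orthant.

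\begin{lemma}\label{linfo}
Let $x=(x_1,\dots,x_N)$ have independent standard exponential coordinates, and let $W$ be independent of $x$. For $i\le m$, let $v_i\in\R^N\setminus\{0\}$ be a measurable function of $W,\langle v_1,x\rangle,\dots,\langle v_{i-1},x\rangle$. Put $R=(W,\langle v_1,x\rangle,\dots,\langle v_m,x\rangle)$ and $S=\sum(x_j-1)$. Let $h$ minimize $\sum x_j(1-h_j)^2$ over $V=\operatorname{span}(v_1,\dots,v_m)$. Then
\[
\E\big[\E(S|R)^2\big]\le\E\Big[\|h\|^2+2\sum_j(x_j-1)h_j\Big].
\]
\end{lemma}

\begin{proof}
Condition successively on $W$ and on each measurement. At each step the next $v_i$ is fixed. So Fubini's theorem shows that, given $R$, the vector $x$ has a density proportional to $e^{-\sum x_j}$ on a set
\[
\mathcal K=(x^0+V^\perp)\,\cap\,]0,\infty[^N .
\]
Fix $R$, hence $V$ and $\mathcal K$, and write $\E_{\mathcal K}$ for this conditional expectation. For this fixed $V$, we regard $h$ as a function of $x\in\,]0,\infty[^N$.

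Let $B$ be a matrix whose columns form a basis of $V$. Cramer's rule and the Cauchy--Binet formula give Jacobi's formula $h=\sum_I\pi_I(x)h^I$. Here $I$ runs over the sets of $\dim V$ rows with $\det B_I\ne0$, and $h^I$ is the element of $V$ equal to $1$ on $I$. The $\pi_I$ are probabilities proportional to $(\det B_I)^2\prod_{j\in I}x_j$. Let $\mathcal A$ be the algebra of polynomials in the $x_j$ and the $\pi_I$. Its elements are smooth and polynomially bounded, and it is stable under each operator $x_j\partial_j$.

Call a vector field $u$ \emph{tangent} if it takes its values in $V^\perp$ and $u_j\in x_j\mathcal A$ for all $j$. Put $\partial^*u=\sum u_j-\dv u$. For tangent $u$,
\begin{equation}\label{ibp}
\E_{\mathcal K}\,\partial^*u=0 .
\end{equation}
Indeed, $\dv u$ is also the divergence along $\mathcal K$, so \eqref{ibp} holds for $\chi u$ whenever $\chi$ is smooth with compact support in the open orthant. Take $\chi=\prod_j\chi_0(M^{-1}\log x_j)$, with $\chi_0\in C_c^\infty(\R)$ and $\chi_0(0)=1$. Then $|u\cdot\nabla\chi|\le CM^{-1}\sum|u_j|/x_j$, and we may let $M\to\infty$.

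Put $r_j=1-h_j$ and $w_j=x_jr_j$. The normal equations say that $w\in V^\perp$, so $w$ is tangent. Let $Q=\partial^*w\in\mathcal A$, and let $w'$ be the Jacobian matrix of $w$. The fields $Sw$, $Qw$ and $w'w$ are tangent too. Direct differentiation gives
\[
w\cdot\nabla Q=\partial^*(w'w)+\tr(w'w').
\]
Applying \eqref{ibp} to these four fields, we get
\[
\E_{\mathcal K}Q=0,\qquad \E_{\mathcal K}[SQ]=\E_{\mathcal K}\sum x_jr_j,\qquad \E_{\mathcal K}Q^2=\E_{\mathcal K}\tr(w'w').
\]

Let $X=\operatorname{diag}(x_j)$ and $\Delta=\operatorname{diag}(r_j)$. Differentiating $B^TXr=0$ yields
\[
w'=\big(\mathrm{Id}-XB(B^TXB)^{-1}B^T\big)\Delta=X^{1/2}\Pi\Delta X^{-1/2},
\]
where $\Pi$ is the orthogonal projector onto $(X^{1/2}V)^\perp$. Hence
\[
\tr(w'w')=\tr\big((\Pi\Delta\Pi)^2\big)\le\sum r_j^2 .
\]
It follows that
\[
\operatorname{Var}(S|R)\ge2\E_{\mathcal K}[SQ]-\E_{\mathcal K}Q^2\ge\E_{\mathcal K}\sum(2x_jr_j-r_j^2).
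\]
The last sum is at most $\|x\|^2$, so we may take expectations. Subtracting from $\operatorname{Var}S=N$ gives the lemma.
\end{proof}

The next lemma is a case of the theorem of Smith \cite{smith}; see also \cite{be}, Section 3.2. We include the short argument.

\begin{lemma}\label{lcomp}
If $f(s)=\sum_{i\le m}c_ie^{\alpha_is}$ with all $\alpha_i\ge a$, then
\[
\Big(\int_0^\ell e^{-s/2}f(s)\,ds\Big)^2\le A(m,\ell)\int_0^\ell f(s)^2ds .
\]
\end{lemma}

\begin{proof}
We may suppose that $\alpha_0:=-1/2<\alpha_1<\dots<\alpha_m$. We claim that the distance in $L^2[0,\ell]$ from $e^{\alpha_0s}$ to the span of $e^{\alpha_1s},\dots,e^{\alpha_ms}$ does not increase when one $\alpha_i$ is replaced by $\alpha'\in\,]\alpha_{i-1},\alpha_i[$.

The residual $r$ of the best approximation is orthogonal to a Chebyshev system of dimension $m$, so it has $m$ distinct zeros. Let $\tilde r$ be the residual of the interpolation at these zeros with the new exponents. By Descartes' rule of signs, a nonzero sum of $m+1$ exponentials with these $m$ zeros has nonzero alternating coefficients, changes sign at each zero, and vanishes nowhere else. Each of $r$, $\tilde r$ and $r-\tilde r$ is such a sum. The first coefficients of $r$ and $\tilde r$ agree. The term $e^{\alpha_is}$ has the same coefficient and the same rank in $r$ and in $r-\tilde r$. So the three functions have the same sign everywhere, and $|\tilde r|\le|r|$. This proves the claim.

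Move the $\alpha_i$ successively to $a+(i-1)\varepsilon$ and let $\varepsilon\to0$. The spans converge to $\mathcal M_m$, and Pythagoras' theorem gives the result.
\end{proof}

We shall use Theorem 1 of Erd\'elyi \cite{erdelyi} in the following form. If $f$ is a real combination of at most $m$ exponentials with exponents in $[0,1/2]$, then on every interval of length one,
\begin{equation}\label{nik}
\sup|f|\le Cm\Big(\int f^2\Big)^{1/2},
\end{equation}
with an absolute constant $C$. The same then holds on longer intervals and, by passing to the limit, for $f\in\mathcal M_m$.

\begin{lemma}\label{lred}
Put $J=\lceil L^8\rceil$ and $\ell=\log(k/J)$. For all large $k$ and all $1\le m\le L$,
\[
\sqrt{I_k(m,\theta)}\le(1+C/L)\sqrt{kA(m,\ell)}+CL^4 .
\]
\end{lemma}

\begin{proof}
Take $\gamma=1$ and any scheme. Adding $E_1,\dots,E_J$ to the record can only increase its information. The score of the enlarged record is the sum of two orthogonal terms. The first is $\sum_{j\le J}(E_j-1)$. The second is covered by Lemma \ref{linfo}, with $x=(E_j)_{J<j\le k}$, with $v_i=(j^{\tau_i-1})_{J<j\le k}$, and with $(W,E_1,\dots,E_J)$ in place of $W$. So the information is at most
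\begin{equation}\label{start}
J+\E\Big[\|h\|^2+2\sum(x_j-1)h_j\Big].
\end{equation}
In this proof, sums and norms run over $J<j\le k$. All the bounds below hold simultaneously for all choices of the $\tau_i$.

\emph{Step 1: sums and integrals.} The vector $h$ is the restriction of a function
\[
h(y)=\sum_i c_iy^{\tau_i-1}=y^{-1/2}f(\log(k/y)),
\]
where $f$ has the exponents $1/2-\tau_i\in[a,1/2[$. Put $H^2=\int_J^kh^2=\int_0^\ell f^2$. Lemma \ref{lcomp} and \eqref{nik} give
\[
\Big|\int_J^kh\Big|\le\sqrt{kA(m,\ell)}\,H,\qquad \sup_{[J,k]}|h|\le CmJ^{-1/2}H\le CL^{-3}H .
\]
Unless $h=0$, each of $h$ and $h'$ has fewer than $m$ zeros. So $[J,k]$ splits into at most $2m$ intervals on which $h$ is monotone and of constant sign. A sum differs from the corresponding integral by at most the total variation. This is at most $2m\sup|h|$ for $h$, and at most $2m\sup h^2$ for $h^2$. Hence $\|h\|=(1+O(L^{-5}))H$, and
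\begin{equation}\label{det}
\|h\|_\infty\le CL^{-3}\|h\|,\qquad \sum h_j\le\big((1+C/L)\sqrt{kA(m,\ell)}+C\big)\|h\| .
\end{equation}

\emph{Step 2: the main event.} Let $\Omega$ be the event that $|\sum_{j\in I}(x_j-1)|\le40L\sqrt{|I|}$ for all integer intervals $I\subset\,]J,k]$. Since $\E e^{t(x_j-1)}\le e^{t^2}$ for $|t|\le1/2$, we have $\mathbb P(\Omega^c)\le3k^{-18}$.

Let $\phi$ be one of the vectors $h_+$, $h_-$ and $(h_j^2)$. Each set $\{j:\phi_j>u\}$ is a union of at most $2m$ intervals. Let $\phi^*$ be the decreasing rearrangement of $\phi$. On $\Omega$,
\begin{align*}
\Big|\sum(x_j-1)\phi_j\Big|&\le40L\sqrt{2m}\int_0^\infty\sqrt{\#\{j:\phi_j>u\}}\,du\\
&=40L\sqrt{2m}\sum_{i\ge1}\phi_i^*\big(\sqrt i-\sqrt{i-1}\big)\le CL^2\|\phi\| .
\end{align*}
Together with \eqref{det}, this gives
\[
\Big|\sum(x_j-1)h_j\Big|\le CL^2\|h\|,\qquad \Big|\sum(x_j-1)h_j^2\Big|\le CL^{-1}\|h\|^2 .
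\]
The normal equations give $\sum x_jh_j^2=\sum x_jh_j$. Therefore, on $\Omega$,
\[
\|h\|\le(1+C/L)\sqrt{kA(m,\ell)}+CL^2 .
\]
After enlarging $C$, the square of the right side bounds the integrand of \eqref{start} on $\Omega$.

\emph{Step 3: the exceptional event.} Let $x_*$ be the tenth smallest of the $x_j$. For large $k$, \eqref{det} shows that any nine coordinates carry at most half of $\|h\|^2$. Thus
\[
x_*\|h\|^2/2\le\sum x_jh_j^2\le\sum x_j .
\]
By R\'enyi's representation, $kx_*$ is stochastically larger than a sum of ten independent standard exponentials. So $\E x_*^{-4}\le Ck^4$, and $\E\|h\|^4\le Ck^4$. The integrand of \eqref{start} is at most $2\|h\|^2+\sum(x_j-1)^2$. By the Cauchy--Schwarz inequality, $\Omega^c$ contributes at most $Ck^2k^{-9}$. Since $\sqrt J\le CL^4$, the lemma follows.
\end{proof}

It remains to solve the extremal problem in three regimes. In the critical window, the limit is a space of band-limited radial functions in the plane. This is the space behind the Bessel kernel at a hard edge (see \cite{lub}, and \cite{ck} for the meeting of a soft and a hard edge). The contraction used in part (b) is in the spirit of Baxter \cite{baxter}.

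\begin{lemma}\label{lwin}
Let $\ell\to\infty$ and $2(m-\beta\ell/4)/\sqrt\ell\to\sigma\in\,]0,\infty[$.

(a) We have $\limsup A(m,\ell)\le1-e^{-\sigma^2}$.

(b) If $\ell=L$, there are limit weights with $\liminf\J(h)/k\ge1-e^{-\sigma^2}$ and $\|h\|_\infty/\|h\|\to0$.
\end{lemma}

\begin{proof}
Let $\mathcal B_\sigma$ be the closed subspace of those $f\in L^2(0,\infty)$ for which the Fourier transform of $y\mapsto f(|y|^2)$, $y\in\R^2$, is supported in the disc of radius $\sigma$. The Gaussian $e^{-|y|^2/2}$ is its own Fourier transform. By Plancherel's theorem, the projection of the unit vector $e^{-s/2}$ onto $\mathcal B_\sigma$ has squared norm $1-e^{-\sigma^2}$.

Put $c=\beta\ell/4$ and $s=\ell\sin^2(\varphi/2)$. In the variable $\varphi$, the space $\mathcal M_m$ consists of the functions $f=e^{-c\cos\varphi}P(\cos\varphi)$ with $\deg P<m$. For such $f$ and $z=e^{i\varphi}$,
\begin{equation}\label{Phi}
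e^{i(m\varphi-c\sin\varphi)}f=\Phi(z),\qquad \Phi(z)=z^me^{-cz}P\Big(\frac{z+z^{-1}}2\Big).
\end{equation}
The function $\Phi$ is entire and vanishes at $0$.

\emph{Proof of (a).} Take maximizers $f_\ell$ of unit norm on $[0,\ell]$, extended by zero. It is enough to show that every weak limit $f$ in $L^2(0,\infty)$ lies in $\mathcal B_\sigma$. Put $\varphi=2t/\sqrt\ell$ and $s_\ell(t)=\ell\sin^2(t/\sqrt\ell)$, so that $s_\ell'(t)=\sqrt\ell\sin\varphi$. Let $\chi(t)=\int\omega(\xi)e^{i\xi t}d\xi$, with $\omega\in C_c^\infty(]0,\infty[)$. The function $\Phi(e^{i\varphi})\sin\varphi$ has only nonnegative frequencies, so
\[
\int_\R e^{i(m\varphi-c\sin\varphi)}f_\ell(s_\ell(t))\,s'_\ell(t)\,\chi(t)\,dt=0 .
\]

Apply the Cauchy--Schwarz inequality on each interval of monotonicity of $s_\ell$. This gives $\int_{-M}^M|f_\ell(s_\ell)s'_\ell|\,dt\le4M$ for all $M>0$. As $\chi$ decreases rapidly, the tails of the integral above are uniformly small. Locally uniformly, $s_\ell(t)\to t^2$ and $m\varphi-c\sin\varphi\to\sigma t$. On $[0,M]$ and on $[-M,0]$, we take $s$ as the variable and use the weak convergence. We obtain
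\[
\int_\R e^{i\sigma t}\,tf(t^2)\,\chi(t)\,dt=0 .
\]
So the tempered distribution $tf(t^2)$ has its spectrum in $[-\sigma,\infty[$. Being odd, it has its spectrum in $[-\sigma,\sigma]$.

By the Paley--Wiener--Schwartz theorem (\cite{horm}, Theorem 7.3.1), $tf(t^2)$ is an odd entire function, bounded by a polynomial in $|t|$ times $e^{\sigma|\operatorname{Im}t|}$. Hence $f$ is entire, and $f(t^2)$ obeys a bound of the same kind. On $\mathbb C^2$ we have $|\operatorname{Im}\sqrt{z_1^2+z_2^2}|\le|\operatorname{Im}z|$. The converse part of the same theorem, applied to $f(z_1^2+z_2^2)$, now gives $f\in\mathcal B_\sigma$.

\emph{Proof of (b), Step 1: a dense class.} Let $\mathcal D$ be the space of functions
\[
f(s)=\int\omega(\xi)\cos(\xi\sqrt s)\,d\xi,\qquad \omega\in C_c^\infty(]0,\sigma[)\text{ real}.
\]
We claim that its closure contains $\mathcal B_\sigma$. The $f$ whose planar transform is smooth, with compact support in the open disc, are dense in $\mathcal B_\sigma$. For such $f$, the even function $g(t)=f(t^2)$ has its one-dimensional transform in $C_c^\infty(]-\sigma,\sigma[)$.

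Take a real even Schwartz function $\zeta$ such that $\int\zeta(t)e^{-i\xi t}dt=1$ for small $\xi$, and put $\zeta_\varepsilon(t)=\varepsilon\zeta(\varepsilon t)$. Then $g-g*\zeta_\varepsilon$ corresponds to an element of $\mathcal D$. Also $|g*\zeta_\varepsilon(t)|\le C\varepsilon(1+\varepsilon|t|)^{-2}$ for $\varepsilon\le1$, so $g*\zeta_\varepsilon\to0$ weakly in $L^2(|t|dt)$. Closed subspaces are weakly closed, and the claim follows.

\emph{Step 2: approximate cosines.} Fix $\varepsilon>0$. For an integer $q\ge c+\varepsilon\sqrt L$, put $\psi=q\varphi-c\sin\varphi$ and
\[
u=e^{2i\psi}=z^{2q}e^{-c(z-1/z)} .
\]
On the circle $|z|=e^{-y}$ we have $|u|\le e^{-2qy+2c\sinh y}$. Take $y=L^{-1/3}$ in Cauchy's estimates. They show that the absolute values of the Laurent coefficients of $u$ with negative index have sum at most
\[
\delta=CL^{1/3}\exp(-2\varepsilon L^{1/6}).
\]

We work in the algebra of absolutely convergent Fourier series with real coefficients. Let $P_-$ be the projection onto the negative frequencies. On the range of $P_-$, the map $v\mapsto-P_-(u(1+\bar v))$ involves only $P_-u$. So it is $\delta$-Lipschitz, and for large $L$ it has a fixed point $v$ of norm at most $2\delta$. Put
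\[
f_q=\operatorname{Re}\big(e^{-i\psi}(1+v)\big).
\]
This function is even in $\varphi$, and $|f_q-\cos\psi|\le2\delta$. By construction, $2e^{i\psi}f_q=1+v+u(1+\bar v)$ has no negative frequency. Neither has $z^qe^{c\cos\varphi}f_q=e^{cz}e^{i\psi}f_q$. The even function $e^{c\cos\varphi}f_q$ is therefore a cosine polynomial of degree at most $q$. In other words, $f_q\in\mathcal M_{q+1}$.

\emph{Step 3: superposition.} Let $0\ne f\in\mathcal D$ be given by $\omega$, and put
\[
f^{(L)}=\frac2{\sqrt L}\sum_q\omega\Big(\frac{2(q-c)}{\sqrt L}\Big)f_q .
\]
For some $\varepsilon>0$ and large $L$, only integers with $c+\varepsilon\sqrt L\le q<m$ occur. So $f^{(L)}\in\mathcal M_m$. Replacing each $f_q$ by $\cos\psi$ changes $f^{(L)}$ by $O(\delta)$. Convergence of Riemann sums then gives $f^{(L)}(s)\to f(s)$, locally uniformly in $s\ge0$. Two summations by parts give
\[
\Big|\frac2{\sqrt L}\sum_q\omega\Big(\frac{2(q-c)}{\sqrt L}\Big)e^{iq\varphi}\Big|\le\frac{C}{L|1-e^{i\varphi}|^2}=\frac{C}{4s}.
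\]
Hence $|f^{(L)}(s)|\le C/(1+s)$ on $[0,L]$.

The measures which put mass $1/j$ at $\log(k/j)$, $j\le k$, converge vaguely to Lebesgue measure on $[0,\infty[$. They give mass at most $2$ to each unit interval. So the limit weight \eqref{lw} attached to $f^{(L)}$ satisfies
\[
\|h\|^2\to\int_0^\infty f^2,\qquad k^{-1/2}\sum h_j\to\int_0^\infty e^{-s/2}f(s)\,ds,\qquad \|h\|_\infty\to0 .
\]
Finally, let $f$ approach the projection of $e^{-s/2}$ onto $\mathcal B_\sigma$, and take a diagonal sequence.
\end{proof}

\begin{lemma}\label{lleg}
Let $\theta=1/2$.

(a) We have $A(m,\ell)\le4m^2/\ell$.

(b) If $m^2\le L$, there is a limit weight with $\|h\|_\infty\le m^2$, $\|h\|_1\le2m^2\sqrt k$, and
\[
\|h\|^2=Lm^2\big(1+O(m^2/L)\big),\qquad \sum h_j=2m^2\sqrt k\,\big(1+O(m^2/L)\big).
\]
\end{lemma}

\begin{proof}
The Legendre polynomials satisfy $|P_q|\le1=P_q(1)$ and $|P'_q|\le q(q+1)/2$ on $[-1,1]$. Hence
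\[
A(m,\ell)=\sum_{q=0}^{m-1}\frac{2q+1}{\ell}\Big(\int_0^\ell e^{-s/2}P_q(1-2s/\ell)\,ds\Big)^2\le\frac{4m^2}{\ell}.
\]

For (b), take $f(s)=\sum_{q<m}(2q+1)P_q(1-2s/L)$. On $[0,L]$ we have $|f|\le f(0)=m^2$ and $|f'|\le m^4/L$. Thus
\[
\int_0^Lf^2=Lm^2,\qquad \int_0^Le^{-s/2}f(s)\,ds=2m^2+O(m^4/L).
\]
The function $h(y)=y^{-1/2}f(\log(k/y))$ satisfies $|h|\le m^2y^{-1/2}$ and $|h'|\le2m^2y^{-3/2}$ on $[1,k]$. So passing from integrals to sums costs $O(m^2)$ for $h$ and $O(m^4)$ for $h^2$.
\end{proof}

\begin{lemma}\label{llag}
Let $\theta<1/2$.

(a) For $\ell\ge1$, we have $e^\ell A(m,\ell)\le Cm^2\exp\Psi(\ell,m)$.

(b) If $k\to\infty$ and $m/L\to\mu\in[0,\infty[$, there are limit weights with $\J(h)\ge k^{\Psi(1,\mu)-o(1)}$ and $\|h\|_1\le2\sum h_j$.
\end{lemma}

\begin{proof}
For any real $\mu>0$, a change of variable gives
\begin{equation}\label{psi}
t-\Psi(t,\mu)=2\mu(\sinh2\phi-2\phi)\quad\text{when }t=(4\mu/\beta)\cosh^2\phi,\ \phi\ge0 .
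\end{equation}

(a) Put $\ell_0=4m/\beta$. If $\ell\le\ell_0$, then $\Psi(\ell,m)=\ell$ and there is nothing to prove. Otherwise, let $f\in\mathcal M_m$ have unit norm on $[0,\ell]$, and put $g(t)=f(\ell-t)$. By \eqref{nik}, $|g|\le Cm$ on $[0,\ell]$.

With $t=\ell_0(1+\cos\varphi)/2$, we have $g=e^{-m\cos\varphi}P(\cos\varphi)$, where $\deg P<m$. The entire function $\Phi$ of \eqref{Phi}, with $c=m$, is bounded by $Cm$ on the unit circle, hence in the disc. At $z=e^{-2\phi}$, this reads
\[
|g(\ell_0\cosh^2\phi)|\le Cm\,e^{-m(\sinh2\phi-2\phi)} .
\]
By \eqref{psi}, we get $e^{t/2}|g(t)|\le Cm\,e^{\Psi(t,m)/2}$ on all of $[0,\ell]$. Integrate this over $[0,\ell]$ and use $\partial_t\Psi\ge2\theta$.

(b) For $\mu=0$, take $h_j=j^{\theta-1}$. Otherwise, fix $0<\mu'<\min(\mu,\beta/4)$ and put $q=\lfloor\mu'L\rfloor$, so that $q<m$ for large $k$. Let $\Lambda_q$ be the Laguerre polynomial of degree $q$. We use two facts from \cite{szego}, (7.21.3) and Theorem 8.22.8. First, $|e^{-x/2}\Lambda_q(x)|\le1$ for $x\ge0$. Second, for $x=(4q+2)\cosh^2\phi$, uniformly for $\phi$ in compact subsets of $]0,\infty[$,
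\[
(-1)^qe^{-x/2}\Lambda_q(x)\sim\frac{\exp\big(-(q+\frac12)(\sinh2\phi-2\phi)\big)}{2(\pi\sinh\phi)^{1/2}(qx)^{1/4}} .
\]

Take the limit weight $h_j=(-1)^qj^{\theta-1}\Lambda_q(\beta\log j)$. The first fact gives $|h_j|\le j^{-1/2}$, so $\|h\|^2\le1+L$. Since $\Psi(\cdot,\mu')$ is strictly increasing, we can choose $\alpha$ with
\[
4\mu'/\beta<\alpha<\Psi(1,\mu')<1 .
\]
For $k^\alpha\le j\le k$, the second fact and \eqref{psi} show that $h_j>0$ and
\[
jh_j=\exp\big(\tfrac12\Psi(\log j,q+\tfrac12)+O(\log L)\big).
\]
These terms therefore have sum $k^{\Psi(1,\mu')/2+o(1)}$. The absolute values of the other terms have sum at most $2k^{\alpha/2}$, which is negligible. So $\|h\|_1\sim\sum h_j$ and $\J(h)\ge k^{\Psi(1,\mu')-o(1)}$. Let $\mu'$ increase to $\min(\mu,\beta/4)$ along a diagonal sequence.
\end{proof}

\section{Conclusion}\label{conclusion}

For a common nonrandom $k$ in the Pareto model, recovering the efficiency of Hill's estimator takes a number of values of order larger than $\sqrt{\log k}$ when $\tau\le1/2$. When $\tau\le\theta<1/2$, it takes about $(1-2\theta)(\log k)/4$ values. To the accuracy of our theorems, random choice, sequential choice and nonlinear processing bring no gain over fixed linear combinations. For $\theta<1/2$ and below the threshold, we have determined the power of $k$ but not the constant. Whether nonlinear procedures gain a constant or logarithmic factor there is left open, as are the Gumbel and Weibull domains.

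\begin{thebibliography}{99}

\bibitem{bbn} Ball, K., Barthe, F. and Naor, A. (2003). Entropy jumps in the presence of a spectral gap. \emph{Duke Math. J.} 119, 41--63.

\bibitem{baxter} Baxter, G. (1961). A convergence equivalence related to polynomials orthogonal on the unit circle. \emph{Trans. Amer. Math. Soc.} 99, 471--487.

\bibitem{be} Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.

\bibitem{ck} Claeys, T. and Kuijlaars, A. B. J. (2008). Universality in unitary random matrix ensembles when the soft edge meets the hard edge. \emph{Contemp. Math.} 458.

\bibitem{cdm} Cs\"org\H{o}, S., Deheuvels, P. and Mason, D. M. (1985). Kernel estimates of the tail index of a distribution. \emph{Ann. Statist.} 13, 1050--1077.

\bibitem{dioplo} Diop, A. and Lo, G. S. (2009). Ratio of generalized Hill's estimator and its asymptotic normality theory. \emph{Math. Methods Statist.} 18, 117--133.

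\bibitem{drees} Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Ann. Statist.} 29, 266--294.

\bibitem{erdelyi} Erd\'elyi, T. (2007). Markov--Nikolskii type inequalities for exponential sums on finite intervals. \emph{Adv. Math.} 208, 135--146.

\bibitem{fall} Fall, A. M., Lo, G. S., Adekpedjou, A. and Ndiaye, C. H. A supermartingale argument for characterizing the functional Hill process weak law for small parameters. arXiv:1306.5462.

\bibitem{gl} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

\bibitem{gfm} Gomes, M. I., Figueiredo, F. and Mendon\c{c}a, S. (2005). Asymptotically best linear unbiased tail estimators under a second-order regular variation condition. \emph{J. Statist. Plann. Inference} 134, 409--433.

\bibitem{hw} Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.

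\bibitem{hill} Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} 3, 1163--1174.

\bibitem{horm} H\"ormander, L. (1983). \emph{The Analysis of Linear Partial Differential Operators I}. Springer.

\bibitem{lodeme} Lo, G. S. and Deme, E. A functional generalized Hill process and applications. arXiv:1111.3988.

\bibitem{ldd} Lo, G. S., Deme, E. and Diop, A. On the generalized Hill process for small parameters and applications. arXiv:1111.4564.

\bibitem{lub} Lubinsky, D. S. (2008). Universality limits at the hard edge of the spectrum for measures with compact support. \emph{Int. Math. Res. Not.} 2008.

\bibitem{ms} Mhaskar, H. N. and Saff, E. B. (1985). Where does the sup norm of a weighted polynomial live? \emph{Constr. Approx.} 1, 71--91.

\bibitem{novak} Novak, S. Y. Lower bounds to the accuracy of inference on heavy tails. arXiv:1403.3278.

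\bibitem{smith} Smith, P. W. (1978). An improvement theorem for Descartes systems. \emph{Proc. Amer. Math. Soc.} 70, 26--30.

\bibitem{szego} Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.

\end{thebibliography}

\end{document}
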